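# Coupled constraints raise the condition-number exponent for hyper-objective stationarity from 1/2 to 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex-strongly-concave minimax problems on compact convex sets, with coupled inner constraints that are convex in the inner variable and satisfy a uniform Slater condition. The goal is a point within distance $\delta\le 1$ of an $\varepsilon$-stationary point of the hyper-objective. Let $\sigma$ be the strong concavity modulus, and let $B$ bound the other problem constants. Without coupled constraints, $\mathrm{poly}(B)\,\sigma^{-1/2}\varepsilon^{-2}$ first-order operations are known to suffice, up to logarithms. We prove that with coupled constraints every randomized method needs $\sigma^{-3/2}\varepsilon^{-2}$ operations, up to a logarithm. The hard instances have affine constraints and a high-dimensional inner variable, and their constant $B$, outer dimension and number of constraints are polylogarithmic in $1/(\sigma\varepsilon)$. We also give a deterministic method that uses $\mathrm{poly}(B)\,\sigma^{-3/2}\varepsilon^{-2}$ operations, up to logarithms. Hence $3/2$ and $2$ are the optimal exponents among dimension-free bounds that are polynomial in $B$.

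## 1 Introduction

We consider the minimax problem with coupled constraints

$$
\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x):=\max\{f(x,y)\mid y\in\mathcal Y,\ d(x,y)\le0\}, \tag{1}
$$

where $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$, and $d$ has $\tilde m\geq1$ components. We call $\Phi$ the *hyper-objective*. For $B\ge2$ and $\sigma\in(0,1]$, let $\mathcal P(B,\sigma)$ be the class of instances, in all dimensions, that satisfy the following assumption.

**Assumption 1.**

(i) $\mathcal X$ and $\mathcal Y$ are compact convex subsets of the balls of radius $B$ about the origin, and $\mathcal X$ contains the ball of radius $1/B$ about the origin.

(ii) On $\mathcal X\times\mathcal Y$, the maps $f$ and $d$ are $B$-smooth, and $|f|,\|\nabla f\|,\|d\|,\|\nabla d\|\le B$.

(iii) For each $x\in\mathcal X$, $f(x,\cdot)$ is $\sigma$-strongly concave and every $d_i(x,\cdot)$ is convex on $\mathcal Y$.

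(iv) For each $x\in\mathcal X$, some $\hat y_x\in\mathcal Y$ satisfies $d_i(x,\hat y_x)\le-1/B$ for all $i$.

We refer to $\kappa=B/\sigma$ as the condition number. Problem (1) models adversarial attacks on resource allocation and network flows [19], as well as min-max Stackelberg games [6].

Without the constraint $d(x,y)\le0$, the role of $\kappa$ is well understood. The hyper-objective is then $\mathcal O(\kappa B)$-smooth, so gradient descent with an accelerated inner solver takes $\widetilde{\mathcal O}(\kappa^{3/2}\varepsilon^{-2})$ operations. Proximal point methods reduce this to $\widetilde{\mathcal O}(\kappa^{1/2}\varepsilon^{-2})$ [12], [14, Theorem 1]. Lower bounds of the same order are known on unbounded domains [11, 24]. For the merely concave uncoupled case, see [17].

For coupled constraints, existing complexity results mostly concern approximate KKT points. Tsaknakis, Hong and Zhang [19] treated linear constraints and showed that global solution is NP-hard. Lu and Mei found an $\varepsilon$-KKT point in $\widetilde{\mathcal O}(\varepsilon^{-4})$ operations under concavity [13], and in $\widetilde{\mathcal O}(\varepsilon^{-3.5})$ operations under strong concavity [14]. Their model also allows outer constraints and proximal terms. A single-loop method for (1) removes the logarithms from these bounds [23], and a stochastic method appears in [2].

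An $\varepsilon$-KKT point satisfies the inner optimality conditions only approximately, so it need not be approximately stationary for $\Phi$. Yet $\Phi$ is what the outer player minimizes, and it is the quantity reported in the experiments of [14]. Hu, Toh, Wang and Xiao [8] showed that, under a nondegeneracy condition, (1) has the same exact first-order points as an uncoupled nonconvex-strongly-concave problem. This suggests that the accelerated $\kappa^{1/2}$ dependence of the subproblem solver in [14] might carry over to stationarity of $\Phi$. We show that it does not, for any method.

Our results are as follows.

- **Lower bound (Theorem 2).** For all $\sigma,\varepsilon\in(0,1]$, a randomized method needs $\Omega(\sigma^{-3/2}\varepsilon^{-2}/\log(4/(\sigma\varepsilon)))$ evaluations to come within distance $1$ of an $\varepsilon$-stationary point. This holds on $\mathcal P(B,\sigma)$ with $B$ polylogarithmic in $1/(\sigma\varepsilon)$, even when $f$ is convex in $x$, $d$ is affine and $\Phi$ is continuously differentiable.
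- **Upper bound (Theorem 1).** On all of $\mathcal P(B,\sigma)$, a deterministic nested method comes within distance $\delta$ of such a point in $\mathcal O(B^{13}\sigma^{-3/2}\varepsilon^{-2}\log^2(B/(\sigma\varepsilon\delta)))$ operations. It needs neither linear independence of the constraints nor strict complementarity.

The lower bound is the main result. To our knowledge, no earlier lower bound for (1) has a condition-number exponent above the value $1/2$ inherited from the uncoupled case. Larger exponents are known for bilevel problems with two different objectives [4, 9], but those constructions are not zero-sum. Near-stationarity is intractable for general Lipschitz functions [10], whereas our data are smooth and the complexity is polynomial.

Subsection 1.1 fixes terminology. Section 2 presents the method, Section 3 presents the lower bound, and Section 4 contains the proofs.

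### 1.1 Notation and terminology

Norms are Euclidean or induced by the Euclidean norm unless indicated. A map is *$L$-smooth* if its derivative is $L$-Lipschitz. A function $F$ is *$\alpha$-weakly convex* if $F+\frac\alpha2\|\cdot\|^2$ is convex. We write $[a]_+=\max\{a,0\}$, and $\Pi_S$ is the projection onto $S$. In the theorems and proofs, $\mathcal O(\cdot)$ hides only absolute constants.

An *operation* is an evaluation of $(f,\nabla f,d,\nabla d)$ at one point, or a projection onto $\mathcal X$ or $\mathcal Y$. Other computation is not counted.

By Lemma 1 below, $\Phi$ is Lipschitz on $\mathcal X$. Let $\partial\Phi(x)$ be the convex hull of all limits of $\nabla\Phi(x^i)$, where $x^i\to x$ through interior points of differentiability. In the interior of $\mathcal X$ this is the Clarke subdifferential [5].

**Definition 1.** A point $x\in\mathcal X$ is *$\varepsilon$-stationary* if $\|x-\Pi_{\mathcal X}(x-g)\|\le\varepsilon$ for some $g\in\partial\Phi(x)$. A point is *$\delta$-near $\varepsilon$-stationary* if it lies within distance $\delta$ of an $\varepsilon$-stationary point.

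The condition $\operatorname{dist}(0,\partial\Phi(x)+N_{\mathcal X}(x))\le\varepsilon$, with $N_{\mathcal X}$ the normal cone, implies $\varepsilon$-stationarity. Our lower bound therefore covers that condition too.

## 2 A nested first-order method

In this section we give a method for (1) and state its complexity. Define

$$
\mathcal L(x,y,\lambda)=f(x,y)-\langle\lambda,d(x,y)\rangle,\qquad \psi(x,\lambda)=\max_{y\in\mathcal Y}\mathcal L(x,y,\lambda),
$$

$$
\Lambda=\{\lambda\ge0\mid\|\lambda\|_1\le2B^2\},\qquad L_0=3B^3,\qquad L_1=2L_0^2/\sigma .
$$

The method alternates an accurate inner solve with a projected step in $x$, as in the nested scheme of [6]. The inner solve applies cutting planes to the multipliers, an idea used by Xu [22].

**Algorithm 1 (inner solver).** Input: $x\in\mathcal X$ and $\eta\in(0,1]$. Set $P_1=\Lambda$ and $I=\lceil3\tilde m\log(4L_0/\eta)\rceil$. For $i=1,\dots,I$:

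1. Let $\lambda^i$ be the centroid of $P_i$.
2. Use an accelerated projected gradient method to find $y^i\in\mathcal Y$ with $\mathcal L(x,y^i,\lambda^i)\ge\psi(x,\lambda^i)-\eta/2$.
3. Set $P_{i+1}=\{\lambda\in P_i\mid\langle d(x,y^i),\lambda-\lambda^i\rangle\ge0\}$.

Output a pair $(y^i,\lambda^i)$ with the least value of $\mathcal L(x,y^i,\lambda^i)$.

**Algorithm 2 (a method for problem (1)).** Input: $\varepsilon,\delta\in(0,1]$. Set $\nu=\varepsilon/(16L_0)$, $\mathcal X_\nu=(1-\nu)\mathcal X$, $\eta=\min\{\delta,\varepsilon/(16L_1)\}^2$ and $x=0$. Repeat:

1. Obtain $(y,\lambda)$ from Algorithm 1, and set $g=\nabla_x\mathcal L(x,y,\lambda)$.
2. Set $x^+=\Pi_{\mathcal X_\nu}(x-g/L_1)$.
3. If $L_1\|x^+-x\|\le\varepsilon/4$, output $x$. Otherwise replace $x$ by $x^+$.

**Theorem 1 (complexity of Algorithm 2).** *On every instance in $\mathcal P(B,\sigma)$ and for all $\varepsilon,\delta\in(0,1]$, Algorithm 2 outputs a $\delta$-near $\varepsilon$-stationary point after*

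$$
\mathcal O\Big(B^{13}\,\sigma^{-3/2}\varepsilon^{-2}\log^2\frac{B}{\sigma\varepsilon\delta}\Big)
$$

*operations.*

The proof is in Subsection 4.1.

**Remark 1.** Without coupled constraints, one can instead run [14, Algorithm 1] with tolerances $\epsilon=\varepsilon/2$ and $\hat\epsilon_0=\sigma\varepsilon/(2B)$. By the proof of [14, Theorem 1], its output $y$ is within $\varepsilon/(2B)$ of the exact maximizer, so its output $x$ is $\varepsilon$-stationary. The cost is $\mathrm{poly}(B)\,\sigma^{-1/2}\varepsilon^{-2}$, up to logarithms.

## 3 A matching lower bound

In this section we construct the hard instances and state the lower bound.

The idea is to arrange that $\nabla\Phi$ is a multiple of the residual of a projected gradient ascent step, with step size of order $1/\sigma$, for a function $J$ on a box. Making this residual small requires discovering about $\sigma^{-1}\varepsilon^{-2}$ hidden sign vectors in a prescribed order. A constant fraction of them are each guarded by a chain that takes $\sigma^{-1/2}$ queries to traverse.

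The difficulty is to keep the domains, the multipliers and the number of constraints small. This forces us to reuse coordinates, while strong concavity of $f$ allows $J$ only $\mathcal O(\sigma)$ negative curvature. We meet both requirements by building $J$ from nested maxima. When one branch of a maximum overtakes the other, it releases the coordinates that the other branch was holding, and it adds no negative curvature.

Several ingredients have precedents. Chains come from [3, 16], and their flat regions for handling randomized methods come from [21]. Multiscale lower bounds for stationarity go back to [20]. The reuse of coordinates resembles recursive checkpointing [1]. The passage from $\Phi$ to $J$ is a form of Toland duality [18].

### 3.1 The hard instances

Fix $\sigma,\varepsilon\in(0,1]$ and put

$$
\mu=\frac\sigma{64},\quad h=\Big\lfloor\log_2\frac1{\mu\varepsilon^2}\Big\rfloor,\quad k=600h,\quad \beta=\frac1{25h},\quad \ell=\lfloor\sigma^{-1/2}\rfloor,\quad \tau=\frac{\varepsilon}{80\,\ell^{3/2}} .
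$$

For $0\le j\le h$, let

$$
r_j=\min\{1,2^{j/2}\varepsilon\},\qquad E_j=\mu\varepsilon^2(2+1/h)^j,\qquad c_j=c_*\beta\mu r_j^2,
$$

where the absolute constant $c_*\in(0,1/12]$ is chosen in Lemma 4. Since $(1+1/(2h))^h<2$, we have

$$
h\ge6,\qquad \beta\le1/150,\qquad r_0=\varepsilon,\qquad r_h=1,\qquad \mu r_j^2\le E_j\le2r_j^2. \tag{2}
$$

**The tree and its blocks.** Take a complete binary tree with leaves at level $0$ and root $o$ at level $h$. The left and right children of a node $p$ are $p0$ and $p1$.

Let $n=(2h+1)k$, and split $u\in\mathbb R^n$ into blocks of length $k$. The root has its own block. At each level $j<h$, all left children share one block and all right children share another. Write $u_{[p]}$ for the block of $p$. Let $\rho_i=r_j$ when coordinate $i$ belongs to level $j$, and set

$$
\mathcal B=\prod_{i=1}^n[-\rho_i,\rho_i],\qquad \mathcal U=(1+\beta)\mathcal B .
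$$

Each node $p$, say of level $j$, has a hidden vector $v_p\in\{\pm1\}^k$ and a *score*

$$
a_p=\langle v_p,u_{[p]}\rangle/(kr_j).
$$

On $\mathcal U$ we have $|a_p|\le1+\beta$. We call the hidden vectors *separated* if $\langle v_p,v_q\rangle\le k/10$ whenever $p\ne q$.

**The chains.** A second vector $\xi$ has one block of length $k'$ for each pair $(p,i)$, where $p$ has level $1$ and $1\le i\le2\ell$. The integer $k'$ is chosen in Lemma 9. A hidden unit vector $e_{p,i}$ is supported on that block, with entries $\pm1/\sqrt{k'}$. These vectors are therefore orthonormal. Put

$$
\zeta_{p,0}=\frac{\varepsilon(a_{p1}-0.7)}{\sqrt\ell},\qquad \zeta_{p,i}=\langle e_{p,i},\xi\rangle\quad(1\le i\le2\ell),\qquad b_p=\frac{20}{\varepsilon\sqrt\ell}\sum_{i=\ell+1}^{2\ell}\zeta_{p,i},
$$

and define

$$
Q(\zeta)=\frac12\sum_{i=1}^{2\ell}[\zeta_{i-1}-\zeta_i-\tau]_+^2,\qquad
\omega(\zeta_0)=\min_{\zeta_1,\dots,\zeta_{2\ell}}\Big\{Q(\zeta)+\frac\mu2\sum_{i=1}^{2\ell}\zeta_i^2\Big\}. \tag{3}
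$$

**The tree function.** Fix a nondecreasing $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. For $\alpha>0$, define the smoothed maximum

$$
M_\alpha(A,A')=\max_{0\le\theta\le1}\{(1-\theta)A+\theta A'+\alpha\theta(1-\theta)\}.
$$

It is convex, and its gradient is $(1-\theta,\theta)$, where $\theta=\Pi_{[0,1]}\big(\frac12+\frac{A'-A}{2\alpha}\big)$. It exceeds $\max\{A,A'\}$ by an amount in $[0,\alpha/4]$, and the two are equal when $|A-A'|\ge\alpha$.

For a leaf $p$, let $F_p=c_0\big(a_p+2+[a_p-0.7]_+^2\big)$. For $p$ of level $j\ge1$, let

$$
F_p=M_{\beta E_{j-1}}\Big(F_{p0},\ F_{p1}+10(1+12\beta)E_{j-1}(a_{p0}-0.9)\Big)+c_j\Big(G_p\,(a_p+2)+[a_p-0.7]_+^2\Big), \tag{4}
$$

where $G_p=\chi(a_{p1})\chi(b_p)$ if $j=1$, and $G_p=\chi(a_{p1})$ if $j\ge2$. Let $\theta_p$ be the weight of the smoothed maximum in (4).

For $w=(u,\xi)$ in $\mathcal W=\mathcal U\times\{\xi\mid\|\xi\|\le\varepsilon\}$, set

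$$
\phi(w)=\frac\mu2\|w\|^2+F_o+4k[a_o-0.7]_+^2+\sum_{p\text{ of level }1}\big(Q(\zeta_p)-\omega(\zeta_{p,0})\big). \tag{5}
$$

Let $J(u)$ denote $F_o+4k[a_o-0.7]_+^2$ with every factor $\chi(b_p)$ replaced by $1$.

**The minimax problem.** The outer variable is $x\in\mathbb R^n$. The inner variable is $y=(\bar w,z,z')$, where $\bar w$ has the dimension of $w$ and $z,z'\in\mathbb R^n$. Let $L\ge1$ be the smoothness constant from Lemma 4, and let $\Theta=10k/(c_*\beta)$. Define $f=\Theta(f_1+f_2)$, where

$$
f_1(x,\bar w)=\max_{w=(u,\xi)\in\mathcal W}\{\langle x,u\rangle-\phi(w)-L\|w-\bar w\|^2\}, \tag{6}
$$

$$
f_2(x,z,z')=\sum_{i=1}^n\Big(\frac{\mu\,[|x_i|-\mu\rho_i]_+^2}{2(1+\mu^2)}-\frac\mu2z_i^2-\rho_iz_i'-\frac\mu2(z_i')^2\Big).
$$

The coupled constraints are

$$
x_i-\mu z_i-z_i'\le0,\qquad -x_i+\mu z_i-z_i'\le0\qquad(1\le i\le n). \tag{7}
$$

The set $\mathcal X$ is a cube and $\mathcal Y$ is a ball. Their sizes are chosen in Lemma 6.

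### 3.2 The lower bound

**Theorem 2 (lower bound).** *There is an absolute constant $C$ such that the following holds for all $\sigma,\varepsilon\in(0,1]$, with $\Gamma=\log(4/(\sigma\varepsilon))$ and $B=C\Gamma^C$.*

*(i) The instances above with separated hidden vectors belong to $\mathcal P(B,\sigma)$. They share $\mathcal X$, $\mathcal Y$ and the affine map $d$, and they have $n,\tilde m\le C\Gamma^2$. On the whole space, $f$ is $B$-smooth, convex in $x$ and $\sigma$-strongly concave in $y$. The function $\Phi$ is continuously differentiable.*

*(ii) Consider any randomized algorithm that knows $\mathcal X,\mathcal Y,d$ and evaluates $(f,\nabla f)$ at no more than*

$$
\frac{\sigma^{-3/2}\varepsilon^{-2}}{C\,\Gamma}
$$

*arbitrary points. On one of these instances, its output is $1$-near $\varepsilon$-stationary with probability at most $1/10$.*

*(iii) There is also a family with the properties in (i) and with $m\le C\Gamma^2$, for which (ii) holds with $\sigma^{-1}$ in place of $\sigma^{-3/2}$.*

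The proof is in Subsection 4.2. Taking $\varepsilon=1$ and $\sigma=1$ in turn, and using Theorem 1, gives the optimal exponents.

**Corollary 1.** *Let $\delta=1$ or $\delta=\varepsilon$. The following are equivalent for $a,b\ge0$.*

- *Some algorithm finds a $\delta$-near $\varepsilon$-stationary point with probability at least $1/2$, for every $\varepsilon\in(0,1]$ and every instance of every class $\mathcal P(B,\sigma)$, within $\mathrm{poly}(B,\Gamma)\,\sigma^{-a}\varepsilon^{-b}$ operations.*
- *$a\ge3/2$ and $b\ge2$.*

**Remark 2.**

(i) The exponent $3/2$ is necessary already at $\varepsilon=1$. It cannot be traded for a worse dependence on $\varepsilon$, or for polynomial factors in $n$ and $\tilde m$. In contrast, the bound of [13] for $\varepsilon$-KKT points does not involve $\sigma$.

(ii) By Theorem 2(iii), a factor $\sigma^{-1}$ remains necessary, up to logarithms, even if polynomial dependence on all dimensions is allowed.

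(iii) The hard instances are special cases of the model in [14], so the lower bound applies to that model. Theorem 1 does not treat its outer constraints or general proximal terms.

(iv) Our construction lets $B$ grow polylogarithmically. We do not determine the complexity for a fixed $B$.

## 4 Proof of the main results

### 4.1 Proof of the main result in Section 2

We first record the properties of $\psi$ and then analyze the inner solver. Assumption 1 is in force throughout this subsection.

**Lemma 1.** *We have $\tilde m\le B^4$ and $\Phi(x)=\min_{\lambda\in\Lambda}\psi(x,\lambda)$. For $\lambda\in\Lambda$, the function $\mathcal L(\cdot,\cdot,\lambda)$ is $L_0$-smooth, and its value and gradient are bounded in norm by $L_0$. The function $\psi(\cdot,\lambda)$ is $L_0$-Lipschitz and $L_1$-smooth, and its gradient is $\nabla_x\mathcal L$ evaluated at the maximizer in $y$.*

*Proof.* The first claim follows from $\sqrt{\tilde m}/B\le\|d(x,\hat y_x)\|\le B$. Slater's condition gives strong duality and an optimal multiplier $\lambda^*$. It satisfies

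$$
B\ge\Phi(x)=\psi(x,\lambda^*)\ge-B+\|\lambda^*\|_1/B,
$$

so $\lambda^*\in\Lambda$. The bounds on $\mathcal L$ follow from $B+2B^3\le L_0$. By strong concavity, the maximizer in $y$ is unique and $(L_0/\sigma)$-Lipschitz in $x$. Danskin's theorem gives the gradient formula, and hence the smoothness constant $L_0(1+L_0/\sigma)\le L_1$. ∎

**Lemma 2.** *Algorithm 1 uses $\mathcal O(\tilde m\sqrt{L_0/\sigma}\,\log^2(L_0/\eta))$ operations, and its output satisfies*

$$
\psi(x,\lambda)\le\Phi(x)+\eta,\qquad\|\nabla_x\mathcal L(x,y,\lambda)-\nabla_x\psi(x,\lambda)\|\le\sqrt{L_1\eta}. \tag{8}
$$

*Proof.* Consider an $L_0$-smooth concave function on $\mathcal Y$. After $t$ steps, the accelerated method of [15] has gap $\mathcal O(L_0R^2/t^2)$, where $R$ is the initial distance to a maximizer, and it queries only points of $\mathcal Y$. Under $\sigma$-strong concavity, it therefore halves the gap in $\mathcal O(\sqrt{L_0/\sigma})$ steps. The initial gap is at most $2L_0$, so restarting gives the operation count.

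We claim that some $i$ satisfies $\mathcal L(x,y^i,\lambda^i)\le\Phi(x)+\eta/2$. This is clear if $d(x,y^i)=0$ for some $i$. Otherwise every cut is a halfspace through the centroid, and it retains at most a fraction $1-1/e$ of the volume [7].

Put $\alpha=\eta/(4L_0)$. By the choice of $I$, the set $P_{I+1}$ has smaller volume than $(1-\alpha)\lambda^*+\alpha\Lambda$. Hence some point $\lambda'$ of the latter set is removed at some step $i$. By convexity of $\psi(x,\cdot)$,

$$
\mathcal L(x,y^i,\lambda^i)\le\mathcal L(x,y^i,\lambda')\le\psi(x,\lambda')\le\Phi(x)+2L_0\alpha .
$$

This proves the claim, and step 2 then gives the first inequality in (8). By strong concavity, $y$ is within $\sqrt{2\eta/\sigma}$ of the maximizer of $\mathcal L(x,\cdot,\lambda)$. This gives the second inequality. ∎

**Proof of Theorem 1.** Write $\Delta=x^+-x$. The projection gives $\langle g,\Delta\rangle\le-L_1\|\Delta\|^2$. By Lemmas 1 and 2,

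$$
\Phi(x^+)\le\psi(x^+,\lambda)\le\Phi(x)+\eta+\sqrt{L_1\eta}\,\|\Delta\|-\frac{L_1}2\|\Delta\|^2\le\Phi(x)+2\eta-\frac{L_1}4\|\Delta\|^2 .
$$

Each nonterminal iteration thus decreases $\Phi$ by at least $\varepsilon^2/(128L_1)$. Since $|\Phi|\le B$, there are $\mathcal O(B^7\sigma^{-1}\varepsilon^{-2})$ iterations. Lemma 2 and $\tilde m\le B^4$ give the stated count.

Now let $x$ be the output. The quantity $\|x-\Pi_{\mathcal X_\nu}(x-tg)\|/t$ is nonincreasing in $t>0$, so $\|x-\Pi_{\mathcal X_\nu}(x-g)\|\le\varepsilon/4$. The identity $\Pi_{\mathcal X_\nu}(v)=(1-\nu)\Pi_{\mathcal X}(v/(1-\nu))$ gives $\|\Pi_{\mathcal X_\nu}(v)-\Pi_{\mathcal X}(v)\|\le\nu(\|v\|+B)$. Therefore

$$
\|x-\Pi_{\mathcal X}(x-g)\|\le\varepsilon/4+\nu(2B+L_0)\le3\varepsilon/8 .
$$

Let $x'$ minimize $\psi(\cdot,\lambda)-\Phi+\|\cdot-x\|^2$ over $\mathcal X$. Since $\psi(\cdot,\lambda)\ge\Phi$, (8) implies $\|x'-x\|\le\sqrt\eta\le\delta$. The ball of radius $\nu/B>\sqrt\eta$ about $x$ lies in $\mathcal X$, so $x'$ is an interior point. Fermat's rule for the Clarke subdifferential yields

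$$
g':=\nabla_x\psi(x',\lambda)+2(x'-x)\in\partial\Phi(x').
$$

Finally,

$$
2\|x'-x\|+\|g'-g\|\le(L_1+4+\sqrt{L_1})\sqrt\eta\le2L_1\sqrt\eta\le\varepsilon/8 .
$$

Since projections are nonexpansive, $\|x'-\Pi_{\mathcal X}(x'-g')\|\le\varepsilon/2$. Hence $x'$ is $\varepsilon$-stationary. ∎

### 4.2 Proof of the main result in Section 3

Lemmas 3–6 show that the instances are admissible and compute $\Phi$. Lemma 7 shows that every $\varepsilon$-stationary point reveals $v_o$. Lemmas 8 and 9 show that $v_o$ is hard to find.

**Lemma 3.** *Regard the scores $a_q\in[-1-\beta,1+\beta]$ and the numbers $b_q\in\mathbb R$ as independent variables. If $p$ has level $j$, then $0\le F_p\le E_j$ and $F_p$ is nondecreasing in every score. If $j\ge1$, then:*

*(i) when $a_{p0}\le0.8$, we have $\theta_p=0$ and the smoothed maximum in (4) equals $F_{p0}$;*

*(ii) when $a_{p0}\ge1-\beta$, we have $\theta_p=1$.*

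*Proof.* Nonnegativity and monotonicity follow from (4) by induction. For a leaf, $F_p\le4c_0\le E_0$.

Let $j\ge1$ and $E=E_{j-1}$, and let $A'$ be the second argument of the smoothed maximum. By induction, $F_{p0},F_{p1}\in[0,E]$. If $a_{p0}\le0.8$, then $A'\le-12\beta E\le F_{p0}-\beta E$, which proves (i). If $a_{p0}\ge1-\beta$, then

$$
A'\ge(1+12\beta)(1-10\beta)E\ge(1+\beta)E\ge F_{p0}+\beta E,
$$

which proves (ii).

In all cases, $A'\le E+(1+12\beta)(1+10\beta)E\le(2+23\beta)E$. Smoothing adds at most $\beta E/4$. By (2), the last term of (4) is at most $4c_j\le\beta E$. Hence $F_p\le(2+25\beta)E=E_j$. ∎

When the hidden vectors are separated, distinct nodes $p,q$ that share a block satisfy

$$
a_p+a_q\le(1+\beta)\|v_p+v_q\|_1/k\le1.1(1+\beta)<1.2\qquad\text{on }\mathcal U. \tag{9}
$$

Thus at most one score in each block exceeds $0.6$.

**Lemma 4.** *For a suitable absolute constant $c_*$ and all separated hidden vectors, $\phi$ is $(\mu/2)$-strongly convex and $L$-smooth on $\mathcal W$. The constant $L=\mathcal O(h^2)$ can be chosen independently of the hidden vectors. Moreover, $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla J\|$ are bounded by a fixed polynomial in $h$.*

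*Proof.* Derivatives are taken with respect to $w$. We treat the terms of (5) in turn.

*The tree function.* At level $j$ we have $\|\nabla a_p\|\le1/r_j$. Also, $\|\nabla b_p\|=20/r_0$ and $r_{j-1}\ge r_j/\sqrt2$. Hence $G_p(a_p+2)$ has gradient of norm $\mathcal O(1/r_j)$ and is $(C_0/r_j^2)$-smooth, where $C_0$ depends only on $\chi$. Choose $c_*=1/\max\{12,C_0\}$. Then $c_jG_p(a_p+2)$ is $\beta\mu$-smooth.

The map $M_\alpha$ is convex and nondecreasing, and $M_\alpha(A+S,A'+S)=M_\alpha(A,A')+S$. It therefore preserves a common weak convexity modulus of its arguments. By induction, $F_p$ is $j\beta\mu$-weakly convex. In particular, $F_o$ is $(\mu/25)$-weakly convex.

By (4) and (2),

$$
\|\nabla F_p\|\le\max\{\|\nabla F_{p0}\|,\|\nabla F_{p1}\|\}+\mathcal O(E_j/r_j),\qquad E_j/r_j\le\sqrt{2E_j}.
$$

The $E_j$ grow geometrically, so $\|\nabla F_p\|=\mathcal O(\sqrt{E_j})$. The same bound holds for both arguments $A,A'$ of the smoothed maximum. The smoothness constant of $M_\alpha(A,A')$ exceeds the larger of those of $A$ and $A'$ by at most $\sup\|\nabla A-\nabla A'\|^2/(2\alpha)$, which here is $\mathcal O(1/\beta)$. The last term of (4) is $\mathcal O(1)$-smooth. Summing over levels shows that $F_o$ is $\mathcal O(h^2)$-smooth.

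The term $4k[a_o-0.7]_+^2$ is convex and $8$-smooth. The estimates so far also hold when each $\chi(b_p)$ is replaced by $1$.

*The terms $\omega$.* The function $\omega$ is convex and vanishes on $(-\infty,0]$. Substituting $\zeta_i=\zeta_0+\zeta_i'$ in (3) shows that $\omega(\zeta_0)-\mu\ell\zeta_0^2$ is a minimum of affine functions, and so is concave. Hence $\omega$ is $2\mu\ell$-smooth. By (9), near any point at most one term $\omega(\zeta_{p,0})$ is nonzero. Since $\|\nabla\zeta_{p,0}\|^2=1/(\ell k)$, their sum is $(2\mu/k)$-smooth.

*The terms $Q$.* Their sum is convex, continuously differentiable and piecewise quadratic. By orthonormality, the summands with $i\ge2$ together have Hessian of norm at most $4$.

Consider the summands with $i=1$. By (9), all but at most one $p$ have $\zeta_{p,0}\le-\varepsilon/(10\sqrt\ell)$. For such a $p$, the summand is nonzero only if $|\zeta_{p,1}|\ge\varepsilon/(10\sqrt\ell)$. As $\|\xi\|\le\varepsilon$, at most $100\ell+1$ of these summands are nonzero at any point. Their Hessian has norm at most $2+2(100\ell+1)/(\ell k)=\mathcal O(1)$.

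Altogether, $\phi$ is $\mathcal O(h^2)$-smooth and strongly convex with modulus at least $\mu(1-1/25-2/k)\ge\mu/2$. The remaining bounds follow because $\mathcal W$ has diameter $\mathcal O(h)$, and $\phi$, $\nabla\phi$ and $\nabla J$ are $\mathcal O(1)$ at the origin. ∎

The next lemma shows that the chains disappear once $\xi$ is optimized.

**Lemma 5.** *For separated hidden vectors and $u\in\mathcal U$,*

$$
\min_{\|\xi\|\le\varepsilon}\phi(u,\xi)=\frac\mu2\|u\|^2+J(u).
$$

*Proof.* For each $p$ of level $1$, let $(\zeta^*_{p,i})_{i\geq1}$ attain the minimum in (3) with input $\zeta^*_{p,0}=\zeta_{p,0}$. Put $\xi^*=\sum_{p}\sum_{i\ge1}\zeta^*_{p,i}e_{p,i}$. The constant sequence shows that

$$
\omega(\zeta_0)\le\mu\ell\zeta_0^2. \tag{10}
$$

A chain with nonpositive input has minimizer zero, and by (9) at most one input is positive. Thus (10) gives $\|\xi^*\|^2\le2\varepsilon^2(0.3+\beta)^2<\varepsilon^2$.

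Suppose $a_{p1}\ge0.8$, so that $\zeta_{p,0}\ge\varepsilon/(10\sqrt\ell)$. By (10) and the Cauchy–Schwarz inequality,

$$
\sum_{i=1}^{2\ell}[\zeta^*_{p,i-1}-\zeta^*_{p,i}-\tau]_+\le2\ell\sqrt\mu\,\zeta_{p,0}\le\zeta_{p,0}/4 .
$$

Hence $\zeta^*_{p,i}\ge\frac34\zeta_{p,0}-2\ell\tau\ge\varepsilon/(20\sqrt\ell)$ for all $i$, which gives $b_p\ge1$. If instead $a_{p1}<0.8$, then $\chi(a_{p1})=0$. In both cases, at $(u,\xi^*)$,

$$
\chi(a_{p1})\chi(b_p)=\chi(a_{p1}),\qquad\chi(a_{p1})\chi'(b_p)=0 .
$$

The second identity gives $\nabla_\xi F_o=0$. The other terms of (5) are minimized at $\xi^*$, so $\nabla_\xi\phi(u,\xi^*)=0$. By Lemma 4, $\xi^*$ is the minimizer. The first identity and (3) give its value. ∎

**Lemma 6.** *The sets $\mathcal X$ and $\mathcal Y$ can be chosen so that Theorem 2(i) holds and, for all $x\in\mathcal X$,*

$$
\nabla\Phi(x)=\Theta\big(u(x)-\Pi_{\mathcal B}(x/\mu)\big),\qquad x-\nabla\Phi(x)\in\mathcal X, \tag{11}
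$$

*where $u(x)$ maximizes $\langle x,u\rangle-\frac\mu2\|u\|^2-J(u)$ over $\mathcal U$.*

*Proof.* The maximizer $w^*=(u^*,\xi^*)$ in (6) is the fixed point of

$$
w\mapsto\Pi_{\mathcal W}\Big(\bar w+\frac{(x,0)-\nabla\phi(w)}{2L}\Big). \tag{12}
$$

This map is a $\frac12$-contraction of $\mathcal W$, so $w^*$ is $\mathcal O(1)$-Lipschitz in $(x,\bar w)$. By Danskin's theorem,

$$
\nabla f_1(x,\bar w)=\big(u^*,\,2L(w^*-\bar w)\big). \tag{13}
$$

Thus $f_1$ is $\mathcal O(L)$-smooth on the whole space. It is convex in $x$, being a maximum of affine functions.

The function $-f_1(x,\cdot)$ is the infimal convolution of a $(\mu/2)$-strongly convex function with $L\|\cdot\|^2$. It is therefore strongly convex with modulus $(2/\mu+1/(2L))^{-1}\ge\mu/4$. The function $f_2$ is $1$-smooth, convex in $x$ and $\mu$-strongly concave in $(z,z')$. Since $\Theta\ge256$, $f$ is $\sigma$-strongly concave in $y$.

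We first maximize $f$ subject only to (7). Maximizing $f_1$ over $\bar w$ forces $\bar w=w$ in (6), and Lemma 5 then eliminates $\xi$. For $f_2$, the optimality conditions give the following maximizer.

- If $|x_i|\le\mu\rho_i$, then $z_i=x_i/\mu$ and $z_i'=0$. The $i$th summand equals $-x_i^2/(2\mu)$.
- Otherwise, $z_i'=(|x_i|-\mu\rho_i)/(1+\mu^2)$ and $z_i=\operatorname{sign}(x_i)(\rho_i+\mu z_i')$. The summand equals $-\rho_i|x_i|+\mu\rho_i^2/2$.

The maximal value of $f$ is therefore

$$
\Theta\max_{u\in\mathcal U}\Big\{\langle x,u\rangle-\frac\mu2\|u\|^2-J(u)\Big\}-\Theta\max_{s\in\mathcal B}\Big\{\langle x,s\rangle-\frac\mu2\|s\|^2\Big\}. \tag{14}
$$

By Lemma 4, there is a bound $D_0=\mathrm{poly}(h)\ge1$ on $\|\mu u+\nabla J(u)\|$ over $\mathcal U$ that does not depend on the hidden vectors. Put $D=D_0+3\Theta$ and $\mathcal X=[-D,D]^n$. Let $\mathcal Y$ be a ball about the origin, of radius $\mathrm{poly}(h)$, that contains $\mathcal W\times[-D-1,D+1]^{2n}$.

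This ball contains the maximizers just found, so (14) equals $\Phi(x)$ on $\mathcal X$. Both problems in (14) are strongly concave. Hence $\Phi$ is continuously differentiable, with the gradient stated in (11).

The point $(\bar w,z,z')=(0,0,(D+1)\mathbf 1)$ satisfies (7) with margin $1$ for every $x\in\mathcal X$. By Lemma 4 and (13), all other constants in Assumption 1 are at most $\mathrm{poly}(h)$, independently of $k'$. Since $h=\mathcal O(\Gamma)$ and $\tilde m=2n=\mathcal O(h^2)$, Theorem 2(i) follows.

Finally, $|\partial_i\Phi|\le3\Theta$. If $|x_i|>D_0$, the optimality condition for $u(x)$ forces $u_i(x)=(1+\beta)\rho_i\operatorname{sign}(x_i)$, so $\partial_i\Phi(x)$ has the sign of $x_i$. Whether or not $|x_i|>D_0$, we get $|x_i-\partial_i\Phi(x)|\le D$. ∎

**Lemma 7.** *For separated hidden vectors, every $1$-near $\varepsilon$-stationary point $\hat x$ satisfies $\operatorname{sign}(\hat x_{[o]})=v_o$.*

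*Proof.* Let $x$ be $\varepsilon$-stationary with $\|x-\hat x\|\le1$. Write $u=u(x)$ and $s=\Pi_{\mathcal B}(x/\mu)$. By (11), $\|u-s\|\le\varepsilon/\Theta<\beta r_0$. Hence $u$ is interior to $\mathcal U$, and

$$
x=\mu u+\nabla J(u),\qquad s=\Pi_{\mathcal B}\big(u+\nabla J(u)/\mu\big). \tag{15}
$$

Regard $J$ as a function of the scores, and let $\gamma_q=\partial J/\partial a_q\ge0$ at the current point. The gradient of $J$ in a block of level $j$ is $\sum_q\gamma_qv_q/(kr_j)$, summed over the nodes of that block. Call a node $q$ of level $j$ *full* if $(v_q)_i(u_{[q]})_i\ge(1-\beta)r_j$ for all $i$. A full node has $a_q\ge1-\beta$. We use the following criterion.

> $(*)$ If $q$ has level $j$, $\gamma_q\ge c_j/5$, and $\gamma$ vanishes at all other nodes of its block, then $q$ is full.

To see this, note that in the block of $q$ the step $\nabla J/\mu$ is a multiple of $v_q$, with coefficient at least $c_*\beta r_j/(5k)>\varepsilon/\Theta$. By (15) and $\|u-s\|\le\varepsilon/\Theta$, we must have $s_{[q]}=r_jv_q$. Then $\|u-s\|<\beta r_j$ shows that $q$ is full.

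Call $p$ *exposed* if every smoothed maximum on the path from the root to $p$ gives weight $1$ to the branch containing $p$. For an exposed $p$, the derivative of $J$ with respect to $F_p$ is $1$, and its derivative with respect to any other $F_q$ of the same level is $0$. The parent of an exposed node is also exposed.

A score $a_q$ with $q\neq o$ enters $J$ only through the function $F$ of the parent of $q$. Consequently, if $p$ is exposed, each of $p$, $p0$ and $p1$ is the only node of its block at which $\gamma$ can be nonzero.

We show by induction on the level that every exposed node is full. An exposed leaf has $\gamma_p\ge c_0$, so $(*)$ applies. Now let $p$ be exposed and of level $j\ge1$.

If $a_{p0}\le0.8$, then $p0$ is exposed by Lemma 3(i), and hence full, which is a contradiction. Thus $a_{p0}>0.8$, and (4) gives

$$
\gamma_{p0}\ge(1-\theta_p)\,2c_{j-1}(a_{p0}-0.7)+10\,\theta_pE_{j-1}\ge c_{j-1}/5 .
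$$

By $(*)$, $p0$ is full. By Lemma 3(ii), $p1$ is then exposed, and hence full. It follows that $\chi(a_{p1})=1$ and $\gamma_p\ge c_j$. By $(*)$, $p$ is full.

The root is exposed, so it is full. Therefore $\gamma_o\ge8k(0.3-\beta)\ge2k$. By (15) and $r_h=1$, we get $(v_o)_i(x_{[o]})_i\ge2$ for all $i$. The claim follows from $\|x-\hat x\|\le1$. ∎

We now arrange the hidden vectors in a list of *keys*. The list of a leaf $p$ consists of $v_p$. The list of an internal node $p$ consists of, in order:

1. the list of $p0$;
2. the list of $p1$;
3. if $p$ has level $1$, the keys $e_{p,1},\dots,e_{p,\ell}$, followed by the tuple $(e_{p,\ell+1},\dots,e_{p,2\ell})$ as a single key;
4. the key $v_p$.

The list of the root ends with $v_o$. Its length $N=2^{h+1}-1+2^{h-1}(\ell+1)$ satisfies

$$
8\sigma^{-3/2}\varepsilon^{-2}\le N\le4^h. \tag{16}
$$

A key $v_p$ is *quiet* at $w$ if $a_p\le0.7$. A chain key is quiet at $w$ if $|\zeta_{p,i}|\le\tau/2$ for each of its vectors $e_{p,i}$. Let $\phi_t$ be defined by (5) with all keys of index greater than $t$ replaced by zero vectors. The next two lemmas do not require separation.

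**Lemma 8.** *Let $1\le t\le N$. If the keys of index $t,\dots,N$ are quiet at $w\in\mathcal W$, then $\phi(w)=\phi_t(w)$.*

*Proof.* Zero keys are quiet, so the keys of index at least $t$ are quiet in both versions. We claim that $F_p$ has the same value in both versions whenever the list of $p$ begins at an index at most $t$. We use induction on the level.

The claim is trivial if $v_p$ has index at most $t$. Otherwise $p$ is internal, and both $v_p$ and the key preceding it are quiet. If $p$ has level at least $2$, the preceding key is $v_{p1}$, so $G_p=0$. If $p$ has level $1$, it is the tuple, so $b_p\le10\sqrt\ell\,\tau/\varepsilon<0.8$ and again $G_p=0$. The last term of (4) thus vanishes in both versions. For the smoothed maximum there are two cases.

- If $v_{p0}$ has index at least $t$, it is quiet. By Lemma 3(i), the smoothed maximum equals $F_{p0}$ in both versions, and the induction hypothesis applies to $p0$.
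- Otherwise $F_{p0}$ and $a_{p0}$ are unchanged, and the induction hypothesis applies to $p1$.

Hence $F_o$ is unchanged. The term $4k[a_o-0.7]_+^2$ vanishes in both versions.

If a summand $[\zeta_{p,i-1}-\zeta_{p,i}-\tau]_+^2$ involves a replaced key, then every key in it has index at least $t$. In both versions, $\zeta_{p,i-1}\le\tau/2$ and $\zeta_{p,i}\ge-\tau/2$, so the summand vanishes. If $\omega(\zeta_{p,0})$ involves a replaced key, then $\zeta_{p,0}\le0$ in both versions, and this term vanishes too. ∎

A *ball query* at $w\in\mathcal W$ returns the restriction of $\phi$ to $\{w'\in\mathcal W\mid\|w'-w\|\le\tau/4\}$. In particular, it reveals $\nabla\phi(w)$.

**Lemma 9.** *Let the signs of all entries of the hidden vectors be independent and uniform. For sufficiently large $k'$, any randomized algorithm that makes fewer than $N$ ball queries outputs $v_o$ with probability at most $0.03$.*

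*Proof.* Condition on the random bits of the algorithm. Consider a modified run in which the $t$th query $w^t$ is answered using $\phi_t$. In this run, $w^t$ depends only on the keys of index less than $t$. For vectors in keys of index at least $t$, Hoeffding's inequality therefore gives

$$
\Pr[a_p(w^t)\ge0.6]\le e^{-k/7},\qquad
\Pr\big[|\zeta_{p,i}(w^t)|\ge\tau/4\big]\le2\exp\Big(-\frac{k'\tau^2}{32\varepsilon^2}\Big).
$$

By (16), the union of all events of the first kind has probability at most $4^h2^{h+1}e^{-k/7}<0.01$. Choose $k'$, depending only on $\sigma$ and $\varepsilon$, so that the union of all events of the second kind has probability below $0.01$.

Suppose none of these events occurs. Within distance $\tau/4$ of $w^t$, a score changes by at most $\tau/(4\varepsilon)<0.1$, and $\zeta_{p,i}$ with $i\ge1$ changes by at most $\tau/4$. So the keys of index at least $t$ are quiet on the whole $t$th ball. By Lemma 8 and induction on $t$, the true run coincides with the modified run.

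The output of the modified run is independent of the last key $v_o$, so it equals $v_o$ with probability at most $2^{-k}$. The total probability is at most $0.02+2^{-k}<0.03$. ∎

**Proof of Theorem 2.** Part (i) was proved in Lemma 6.

(ii) Draw the hidden vectors as in Lemma 9. By Hoeffding's inequality, they fail to be separated with probability at most $2\cdot4^he^{-k/200}<0.01$.

For separated vectors, an evaluation of $(f,\nabla f)$ at any point can be simulated exactly by $\mathcal O(h)$ ball queries. Starting from $w=0$, iterate the contraction (12) for $\lceil\log_2(4\operatorname{diam}(\mathcal W)/\tau)\rceil=\mathcal O(h)$ steps, using one ball query per step. The last iterate is within $\tau/4$ of the maximizer $w^*$ in (6). One more ball query determines $w^*$ and $\phi(w^*)$, by maximization over that ball. Then (6) and (13) give $f_1$ and $\nabla f_1$, and $f_2$ is known.

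Now take an algorithm as in the statement. Run it through this simulation and return the sign vector of the root block of its output. When the vectors are not separated, perform the same steps and break ties arbitrarily. By (16) and $h=\mathcal O(\Gamma)$, this uses fewer than $N$ ball queries if $C$ is large enough.

If the vectors are separated and the output is $1$-near $\varepsilon$-stationary, Lemma 7 shows that the simulation returns $v_o$. By Lemma 9, the success probability conditioned on separation is at most $0.03/0.99<1/10$. Hence some separated instance has success probability at most $1/10$.

(iii) Delete $\xi$, the chain keys and the last sum in (5), and replace each $\chi(b_p)$ by $1$. Then $\phi=\frac\mu2\|u\|^2+J$, so Lemma 5 is not needed, and $m=3n=\mathcal O(\Gamma^2)$. For every internal node $p$, the key preceding $v_p$ is now $v_{p1}$. The other proofs apply with the chain terms omitted, and the number of keys is $N=2^{h+1}-1\ge\sigma^{-1}\varepsilon^{-2}$. ∎
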